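# A speed limit for diluted iterations in maximum-likelihood quantum tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of iterations of the Diluted $R\rho R$ algorithm that hold for every measurement in dimension $d$, with errors measured in trace distance. If the maximum likelihood estimate is unique and has full rank, no sequence of stepsizes achieves a convergence factor below $(d-1)/(d+1)$, for a set of starting points of density one at the estimate. This factor is attained. For Armijo backtracking with a fixed reduction factor and constant $\gamma<1/2$, and a unique estimate of rank $r\ge2$, the bound $(r-1)/(r+1)$ holds from almost every starting point. Even constant accuracy can take exponentially many iterations in the number $n$ of qubits. For every measurement there are states of condition number at most 3 whose exact probabilities require, from the maximally mixed state, $\Omega(\sqrt d)$ iterations with arbitrary stepsizes, and states that require $\Omega(\gamma d)$ under the Armijo condition. For fully separable measurements the last bound becomes $\Omega(\gamma3^n)$.

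## I. Introduction

Quantum state tomography turns the outcomes of repeated measurements into an estimate of a density matrix. A standard choice is the maximum likelihood (ML) estimate [1], often computed by the $R\rho R$ algorithm [2], whose iterations are cheap and preserve positivity.

The $R\rho R$ algorithm can cycle. Řeháček, Hradil, Knill and Lvovsky [3] therefore introduced diluted iterations, with a stepsize $t>0$ selected by exact line search. Gonçalves, Gomes-Ruggiero and Lavor [4] replaced that search by Armijo backtracking and showed that every limit point is a fixed point. Oberender [5] later observed that singular fixed points need not be ML estimates.

Much less is known about speed. The experiments in [3,4] suggest that a larger $t$ usually means fewer iterations. Slow convergence is reported in [6,7], and is attributed in [6] to the proximity of the boundary of the state space. Lin, Cheng and Li [8] point out that the dependence of the iteration count on the dimension $d$ is unknown for both line searches. We know of no earlier lower bound that grows with $d$.

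Here we ask how much any stepsize selection can achieve. We show that the number of iterations must grow with the dimension for *every* measurement, even far from the boundary.

The first results concern constant accuracy, exact data and the maximally mixed starting point. Every measurement has a well conditioned state that requires $\Omega(\sqrt d)$ iterations, whatever the stepsizes (Theorem IV.2). Under the Armijo condition with constant $\gamma$, most states with a suitable spectrum require $\Omega(\gamma d)$ iterations. If the measurement is fully separable on $n$ qubits, some states require $\Omega(\gamma3^n)$ (Theorem IV.4).

The next results concern arbitrary data with a unique estimate. If it has full rank, we determine the error up to constant factors for all stepsize sequences and most nearby starting points. The convergence factor is never below $(d-1)/(d+1)$ (Theorem IV.6). If it has rank $r\geq 2$, the algorithm of [4], with a fixed reduction factor and $\gamma<1/2$, has factor at least $(r-1)/(r+1)$ from almost every starting point (Theorem IV.10). Finally, at full rank the same local limit applies to every smooth update built from the iterate and the gradient alone, if it is linearly stable for two-outcome measurements (Theorem IV.11).

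Two known ideas underlie the rate bounds: the rate of the EM algorithm is governed by a ratio of information matrices [9], and the Gill–Massar inequality [10] limits the information in a quantum measurement. The bounds at constant accuracy use states that a given measurement barely distinguishes, as is done for distinguishability in [11] and for sample complexity in [12].

Section II fixes the notation, and Section III collects inequalities on Fisher information. The lower bounds are proved in Section IV. Section V gives examples showing that the rate bounds are sharp, and Section VI discusses what remains open.

## II. Diluted $R\rho R$ iterations

Let $\mathcal S$ be the set of $d\times d$ density matrices, $d\ge2$. We use the real inner product $\langle B,C\rangle=\operatorname{Re}\operatorname{tr}(B^\dagger C)$, its norm $|\cdot|$, the operator norm $\|\cdot\|$, and the trace distance $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

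A measurement is a finite POVM $\{E_i\}$ with nonzero elements. For frequencies $f_i\geq0$ that sum to one, put
$$
p_i(\rho)=\operatorname{tr}(E_i\rho),\qquad F(\rho)=\sum_i f_i\log p_i(\rho),\qquad R(\rho)=\nabla F(\rho)=\sum_i\frac{f_i}{p_i(\rho)}E_i .
$$
Terms with $f_i=0$ are omitted. Note that $\operatorname{tr}(R(\rho)\rho)=1$. A maximizer $\sigma$ of $F$ on $\mathcal S$ satisfies $\operatorname{tr}(R(\sigma)\rho)\le1$ for all $\rho\in\mathcal S$, so
$$
R(\sigma)\preceq I,\qquad R(\sigma)\sigma=\sigma. \tag{1}
$$
The data are *exact* for $\sigma$ if $f_i=p_i(\sigma)$. Then $\sigma$ is an ML estimate, and it is the only one if the POVM is tomographically complete.

The diluted iteration maps $\rho$ to $(I+tR)\rho(I+tR)$, normalized to trace one. Set
$$
s=\frac{t}{1+t},\qquad Y=R(\rho)-I,\qquad v=\operatorname{tr}(Y^2\rho).
$$
Since $\operatorname{tr}(Y\rho)=0$, the iteration is
$$
\rho^{k+1}=G_{s_k}(\rho^k),\qquad G_s(\rho)=\frac{(I+sY)\rho(I+sY)}{1+s^2v}. \tag{2}
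$$
By *arbitrary stepsizes* we mean any $s_k\in[0,1]$, possibly chosen with knowledge of the solution. This includes exact line search and the undiluted algorithm, $s=1$.

The Armijo condition of [4], with $\gamma\in(0,1)$, reads
$$
F(G_s(\rho))-F(\rho)>\gamma\operatorname{tr}\big[R(\rho)(G_s(\rho)-\rho)\big]. \tag{3}
$$
We call *Armijo backtracking* Algorithm 1 of [4] with a fixed reduction factor $\alpha\in(0,1)$. It starts from $\rho^0\succ0$ and $t_{-1}=t_{\max}<\infty$. At iteration $k$ it tries $t=\max\{1,t_{k-1}\}$ and multiplies $t$ by $\alpha$ until (3) holds.

As noted in [5,6], (2) is a gradient step on a factor of $\rho$. Put $A=\rho^{1/2}$ and $C_u=A+uYA$. Then $|YA|^2=v$, $|C_s|^2=1+s^2v$ and $G_s(\rho)=C_sC_s^\dagger/|C_s|^2$. The matrices $A$ and $C_s/|C_s|$ are purifications of $\rho$ and $G_s(\rho)$ with overlap $1/|C_s|$. Hence
$$
T(\rho,G_s(\rho))^2\le\frac{s^2v}{1+s^2v}. \tag{4}
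$$

For a square matrix $C$ define
$$
h(C)=R(CC^\dagger)C-C,\qquad \mathcal F_C\,\xi=\sum_i\frac{f_i\,\langle E_iC,\xi\rangle}{p_i(CC^\dagger)^2}\,E_iC .
$$

**Lemma II.1.** *Let $s\in[0,1]$ and $\beta\ge0$. If $R(C_uC_u^\dagger)\preceq(1+\beta)I$ for $0\le u\le s$, then*
$$
|h(C_s)|\le(1+\beta)\sqrt v,\qquad F(G_s(\rho))-F(\rho)\ge 2sv-(2+\beta)s^2v .
$$

*Proof.* The derivative $Dh(C)\xi=(R(CC^\dagger)-I)\xi-2\mathcal F_C\xi$ is symmetric. By Cauchy–Schwarz, $0\le\langle\xi,\mathcal F_C\xi\rangle\le\langle\xi,R(CC^\dagger)\xi\rangle$. So the spectrum of $Dh(C_u)$ lies in $[-2-\beta,\beta]$. Since $h(A)=YA$,
$$
h(C_s)=\Big(\mathrm{id}+\int_0^sDh(C_u)\,du\Big)YA,
$$
which gives the first bound.

The function $\varphi(C)=F(CC^\dagger)-|C|^2+1$ has gradient $2h$. We have $\varphi(A)=F(\rho)$, and $\varphi(C_s)\le F(G_s(\rho))$ because $\log q\le q-1$. Taylor's formula for $\varphi(C_u)$ gives the second bound. ∎

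## III. Fisher information of a measurement

Let $\sigma$ be an ML estimate of rank $r\ge2$, with support projector $\Pi$, and let $A=\sigma^{1/2}$. By (1), the operators
$$
\tilde E_i=\frac{f_i}{p_i(\sigma)}\,\Pi E_i\Pi
$$
form a POVM on the support, and $\operatorname{tr}(\tilde E_i\sigma)=f_i$.

Write a traceless Hermitian matrix on the support as $x=(X\sigma+\sigma X)/2$, where $X=\Pi X\Pi$ is Hermitian and $\operatorname{tr}(\sigma X)=0$. The classical and quantum Fisher information [13] in the direction $x$ are
$$
Q(x)=\sum_i\frac{|\operatorname{tr}(\tilde E_ix)|^2}{f_i}=\langle XA,\mathcal F_A(XA)\rangle,\qquad
N(x)=\sum_{a,b}\frac{2|x_{ab}|^2}{\sigma_a+\sigma_b}=|XA|^2 .
$$
Here the $\sigma_a$ are the positive eigenvalues of $\sigma$, and entries refer to its eigenbasis. Let $\lambda$ and $\Lambda$ be the minimum and the maximum of $Q/N$ over such $x\neq0$.

The first lemma follows from the inequality of Gill and Massar [10], whose short proof we include.

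**Lemma III.1.** $\lambda\le1/(r+1)$.

*Proof.* Complete $X_0=\Pi$ to an orthonormal basis $X_0,\dots,X_{r^2-1}$ of the Hermitian matrices on the support, for the inner product $\operatorname{Re}\operatorname{tr}(\sigma XX')$. Let $x_j=(X_j\sigma+\sigma X_j)/2$. Parseval's identity gives
$$
\sum_jQ(x_j)=\sum_i\frac{\operatorname{tr}(\sigma\tilde E_i^2)}{f_i}\le\sum_i\operatorname{tr}\tilde E_i=r .
$$
Since $Q(x_0)=1$, the other $r^2-1$ terms sum to at most $r-1$. ∎

A POVM on $n$ qubits is *fully separable* if each element is a nonnegative combination of projectors onto product vectors. Let $\mathcal P$ be the set of the $3^n$ Pauli strings with no identity factor. The next lemma rests on an identity familiar from local shadow tomography [14].

**Lemma III.2.** *For a fully separable POVM on $n$ qubits and any state $\sigma\succ0$,*
$$
\sum_{P\in\mathcal P}\sum_i\frac{\operatorname{tr}(E_iP)^2}{\operatorname{tr}(E_i\sigma)}\le\operatorname{tr}\sigma^{-1}. \tag{5}
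$$
*If $\sigma\succ0$ is an ML estimate for data from such a POVM, then $\lambda\le3^{-n}d^{-2}\operatorname{tr}\sigma^{-1}$.*

*Proof.* Split each $E_i$ into terms $w_j|\psi_j\rangle\langle\psi_j|$ with unit product vectors $\psi_j$. By Cauchy–Schwarz, this does not decrease the left side of (5). Bloch vectors of pure qubit states have length one, so $\sum_P\langle\psi_j|P|\psi_j\rangle^2=1$. The left side is therefore at most
$$
\sum_j\frac{w_j}{\langle\psi_j|\sigma|\psi_j\rangle}\le\sum_jw_j\langle\psi_j|\sigma^{-1}|\psi_j\rangle=\operatorname{tr}\sigma^{-1}.
$$
Applying (5) to $\{\tilde E_i\}$ gives a string with $Q(P)\le3^{-n}\operatorname{tr}\sigma^{-1}$. For $x=P$ we have $d=\operatorname{tr}(Px)=\langle PA,XA\rangle\le|XA|$, so $N(P)\ge d^2$. ∎

To treat arbitrary stepsizes we must also control the other end of the spectrum.

**Lemma III.3.** *If $\sigma\succ0$, then $\lambda+\Lambda\le1$.*

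*Proof.* Choose $x=(X\sigma+\sigma X)/2$ with $N(x)=1$ and $Q(x)=\Lambda$. The inequality $Q\ge\lambda N$ extends to complex traceless matrices, by splitting them into Hermitian and anti-Hermitian parts. We apply it to
$$
z^{ab}=\sqrt{\sigma_a\sigma_b}\,[X,e_{ab}],\qquad e_{ab}=|a\rangle\langle b| .
$$
Put $c_i=\operatorname{tr}(\tilde E_ix)/f_i$. Using $[\tilde E_i,X]=[\tilde E_i,X-c_iI]$ and $|A\tilde E_i^{1/2}|^2=f_i$, we get
$$
\sum_{a,b}Q(z^{ab})=\sum_i\frac{|A[\tilde E_i,X]A|^2}{f_i}\le4\sum_i|\tilde E_i^{1/2}(X-c_iI)A|^2=4(1-\Lambda).
$$
On the other hand, $\sum_{a,b}N(z^{ab})=\sum_{j,l}2w_{jl}/(\sigma_j+\sigma_l)$, where
$$
w_{jl}=|A[e_{jl},X]A|^2=\sigma_j(X\sigma X)_{ll}+\sigma_l(X\sigma X)_{jj}-2\sigma_j\sigma_lX_{jj}X_{ll}.
$$
These numbers sum to $2\operatorname{tr}(\sigma X^2)-2\operatorname{tr}(\sigma X)^2=2$. For $j\ne l$ the weight $2/(\sigma_j+\sigma_l)$ is at least 2. For the diagonal terms, with sums over ordered pairs,
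$$
\sum_j\frac{w_{jj}}{\sigma_j}=\sum_{j\ne l}(\sigma_j+\sigma_l)|X_{jl}|^2\ge4\sum_{j\ne l}\sigma_j\sigma_l|X_{jl}|^2=2\sum_jw_{jj}.
$$
Thus $\sum_{a,b}N(z^{ab})\ge4$, and $4\lambda\le4(1-\Lambda)$. ∎

At the maximally mixed state we will use the following operator on Hermitian matrices:
$$
Hx=\sum_i\frac{\operatorname{tr}(E_ix)}{\operatorname{tr}E_i}\,E_i .
$$
It is symmetric and positive semidefinite, and $HI=I$. Its trace is $\sum_i\operatorname{tr}(E_i^2)/\operatorname{tr}E_i\le d$. For data exact for $\sigma$ we have $R(I/d)=H(d\sigma)$.

## IV. Lower bounds for the Diluted $R\rho R$

### A. Constant accuracy

We first show that no stepsize can make a small gradient grow quickly. For $\rho\succ0$ with least eigenvalue $\mu(\rho)$, put $y(\rho)=\sqrt{v/\mu(\rho)}$, and agree that $1/0=\infty$.

**Lemma IV.1.** *If $y(\rho)<1$ and $s\in[0,1]$, then $G_s(\rho)\succ0$ and*
$$
\frac1{y(G_s(\rho))}\ge\frac1{y(\rho)}-4 .
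$$

*Proof.* Write $y=y(\rho)$ and $A=\rho^{1/2}$. Both $\|A^{-1}YA\|$ and $\|Y\|$ are at most $\|A^{-1}\|\,|YA|=y$. Since $C_u=A(I+uA^{-1}YA)$, for $0\le u\le1$ we have
$$
C_uC_u^\dagger\succeq(1-y)^2\rho,\qquad R(C_uC_u^\dagger)\preceq\frac{R(\rho)}{(1-y)^2}\preceq\frac{1+y}{(1-y)^2}\,I .
$$
Let $C=C_s$ and $q=|C|^2\le1+y^2$. Then $\mu(G_s(\rho))\ge(1-y)^2\mu(\rho)/q$.

Because $\langle R(CC^\dagger)C,C\rangle=1$, the multiple of $C$ nearest to $R(CC^\dagger)C$ is $C/q$. So the value $v'$ of $v$ at $G_s(\rho)$ satisfies, by Lemma II.1,
$$
v'=q\,|R(CC^\dagger)C-C/q|^2\le q\,|h(C)|^2\le q\,\frac{(1+y)^2}{(1-y)^4}\,v .
$$
Therefore
$$
y(G_s(\rho))\le y\,\frac{(1+y^2)(1+y)}{(1-y)^3}\le\frac y{(1-y)^4}.
$$
The claim follows from $(1-y)^4\ge1-4y$. ∎

**Theorem IV.2.** *For every POVM in dimension $d\ge256$ there is a state $\sigma$, with eigenvalues in $[\frac1{2d},\frac3{2d}]$, such that for data exact for $\sigma$, $\rho^0=I/d$ and arbitrary stepsizes,*
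$$
T(\rho^k,\sigma)>\frac1{10}\qquad\text{for all }k\le\frac{\sqrt d}{16}.
$$

*Proof.* Let $W$ be the span of the eigenvectors of $H$ with eigenvalue at most $4/d$. Its elements are traceless, and its codimension is less than $d^2/4$. Let $Z$ be an extreme point of $\{Z\in W:\|Z\|\le1\}$.

We use a dimension count as in [15]. Suppose that $d/2$ or more eigenvalues of $Z$ lie in $(-1,1)$. The Hermitian matrices supported on their eigenspaces form a space of dimension at least $d^2/4$, so some nonzero such matrix $\Delta$ lies in $W$. Then $\|Z\pm\varepsilon\Delta\|\le1$ for small $\varepsilon$, contradicting extremality. Hence $\|Z\|_1>d/2$.

Take $\sigma=(I+Z/2)/d$, so that $T(\sigma,I/d)>1/8$. At $\rho^0$ we have $Y=HZ/2$, and thus
$$
y(\rho^0)=|Y|\le\frac2d\,|Z|\le\frac2{\sqrt d}.
$$
By Lemma IV.1 and induction, $y(\rho^j)\le4/\sqrt d$ for $j\le\sqrt d/16$. By (4), each of these steps has length at most $\sqrt v\le y(\rho^j)/\sqrt d\le4/d$. So $T(\rho^k,I/d)\le1/(4\sqrt d)\le1/64$, and $T(\rho^k,\sigma)>7/64$. ∎

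The Armijo condition gives a stronger bound, because it forces every displacement to be accompanied by a gain in likelihood.

**Lemma IV.3.** *If the first $k$ steps satisfy (3), then*
$$
\gamma\,T(\rho^0,\rho^k)^2\le k\,\big(F(\rho^k)-F(\rho^0)\big).
$$

*Proof.* Since $Y\succeq-I$, we have $Y^3\succeq-Y^2$. For $s\le1$, (4) then gives
$$
\operatorname{tr}\big[R(\rho)(G_s(\rho)-\rho)\big]=\frac{2sv+s^2\operatorname{tr}(Y^3\rho)}{1+s^2v}\ge\frac{s^2v}{1+s^2v}\ge T(\rho,G_s(\rho))^2 .
$$
Sum (3) over the steps, and apply the triangle and Cauchy–Schwarz inequalities. ∎

**Theorem IV.4.** *Fix a POVM and $\eta\in(0,1)$. Draw $\sigma$ as below, use data exact for $\sigma$, and start from $\rho^0=I/d$. With probability at least $1-\eta$, every run whose steps satisfy (3) needs at least the following number of iterations to halve $T(\rho^0,\sigma)$.*

*(a) For $\sigma=U\tau U^\dagger$, with $U$ Haar distributed and $\tau\ne I/d$ a fixed state,*
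$$
\frac{\gamma\eta\;T(\tau,I/d)^2}{4(\operatorname{tr}\tau^2-1/d)} .
$$
*This equals $\gamma\eta\lfloor d/2\rfloor/8$ if $\tau$ has each of the eigenvalues $\frac1{2d}$ and $\frac3{2d}$ with multiplicity $\lfloor d/2\rfloor$.*

*(b) For a fully separable POVM on $n$ qubits and $\sigma=(I+P/2)/d$, with $P$ uniform in $\mathcal P$, the number is $\gamma\eta\,3^n/16$.*

*Proof.* Let $x=\sigma-I/d$ and $q_i=\operatorname{tr}(E_i)/d$. The largest possible gain in likelihood is
$$
F(\sigma)-F(I/d)=\sum_if_i\log\frac{f_i}{q_i}\le\sum_i\frac{f_i^2}{q_i}-1=d\,\langle x,Hx\rangle .
$$
In case (a), unitary conjugation acts irreducibly on the traceless Hermitian matrices, and there $H$ has trace at most $d-1$. So the expected gain is at most $d|x|^2/(d+1)\le\operatorname{tr}\tau^2-1/d$.

In case (b), inequality (5) at $I/d$ bounds the expected gain by $3^{-n}/4$, while $T(\sigma,I/d)=1/4$.

Halving the error requires $T(\rho^0,\rho^k)\ge T(\rho^0,\sigma)/2$. Markov's inequality and Lemma IV.3 finish the proof. ∎

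### B. Rate of convergence

The data are now arbitrary. Let $\sigma$ be an ML estimate of rank $r\ge2$, with $\lambda$ and $\Lambda$ as in Section III. The map $G_s$ is smooth near $\sigma$ in the affine space of Hermitian matrices of trace one, and it fixes $\sigma$.

**Lemma IV.5.** *For every $s\ge0$, the derivative $DG_s(\sigma)$ has a real eigenvalue that is at least $1-2s\lambda$. If $\sigma\succ0$, then $DG_s(\sigma)=\mathrm{id}-2s\mathcal K$, where $\mathcal K$ does not depend on $s$, is symmetric for $N$, and has extreme eigenvalues $\lambda$ and $\Lambda$.*

*Proof.* Let $A=\sigma^{1/2}$ and $Y=R(\sigma)-I$, so that $YA=0$. Define
$$
\Psi(\xi)=\tfrac12(\xi A+A\xi^\dagger),\qquad J\xi=\xi+sY\xi-2s\mathcal F_A\xi .
$$
Let $\xi\perp A$, so that $\Psi(\xi)$ is traceless. In this direction the derivative of $v$ vanishes, and the derivative $\dot R$ of $R$ satisfies $\dot RA=-\mathcal F_A\xi$. Differentiating (2) gives
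$$
DG_s(\sigma)\Psi(\xi)=\Psi(J\xi).
$$
Thus $J$ preserves $\ker\Psi$. Also $JA=(1-2s)A$. Being symmetric, $J$ preserves
$$
V=(\ker\Psi+\mathbb RA)^\perp=\{XA: X=X^\dagger,\ \operatorname{tr}(\sigma X)=0\}.
$$
Since $\Psi$ is injective on $V$, every eigenvalue of $J|_V$ is an eigenvalue of $DG_s(\sigma)$.

For $\xi=XA\in V$ with $X=\Pi X\Pi$, and $x=\Psi(\xi)$, we have $\langle\xi,J\xi\rangle=N(x)-2sQ(x)$ and $|\xi|^2=N(x)$. Rayleigh's principle gives the first claim. If $\sigma\succ0$, then $Y=0$ and $\Psi(V)$ consists of all traceless Hermitian matrices, which gives the second. ∎

**Theorem IV.6.** *Suppose that the ML estimate $\sigma$ is unique and has full rank. There is a set of starting points, of Lebesgue density one at $\sigma$, with the following property. For each $\rho^0$ in the set there are $c_1,c_2>0$ such that, for all stepsize sequences and all $k$,*
$$
c_1\pi_k\le T(\rho^k,\sigma)\le c_2\pi_k,\qquad\text{where}\quad\pi_k=\prod_{j<k}(1-2s_j\lambda)\ge\Big(\frac{d-1}{d+1}\Big)^k .
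$$

*Proof.* The bound on $\pi_k$ is Lemma III.1. We have $\lambda>0$, since $F$ is constant along any direction with $Q(x)=0$.

Write $|x|_\sigma=N(x)^{1/2}$ and $x_k=\rho^k-\sigma$. By Lemma III.3, for $s\in[0,1]$ the operator $\mathrm{id}-2s\mathcal K$ has norm exactly $1-2s\lambda$, which is at least $1/3$. By (2), $G_s(\rho)-\rho$ is $s$ times a smooth function of $(s,\rho)$. So there are $M,\delta>0$ such that
$$
x_{k+1}=(\mathrm{id}-2s_k\mathcal K)x_k+e_k,\qquad|e_k|_\sigma\le Ms_k|x_k|_\sigma^2\quad\text{whenever }|x_k|_\sigma\le2\delta .
$$
Let $\bar x_0$ be the projection of $x_0$ onto the $\lambda$-eigenspace of $\mathcal K$. Consider the starting points with
$$
0<|x_0|_\sigma\le\delta,\qquad|\bar x_0|_\sigma\ge\frac{12M}\lambda|x_0|_\sigma^2 .
$$
They form a set of density one at $\sigma$.

Assume inductively that $|x_j|_\sigma\le2\pi_j|x_0|_\sigma$ for $j<k$. Since $\sum_{j<k}2\lambda s_j\pi_j=1-\pi_k\le1$,
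$$
\Big|x_k-\prod_{j<k}(\mathrm{id}-2s_j\mathcal K)x_0\Big|_\sigma\le\sum_{j<k}\frac{\pi_k}{\pi_{j+1}}\,4Ms_j\pi_j^2|x_0|_\sigma^2\le\frac{6M}\lambda\pi_k|x_0|_\sigma^2\le\frac{\pi_k}2|\bar x_0|_\sigma .
$$
The norm of $\prod_{j<k}(\mathrm{id}-2s_j\mathcal K)x_0$ lies between $\pi_k|\bar x_0|_\sigma$ and $\pi_k|x_0|_\sigma$. Hence $\frac12\pi_k|\bar x_0|_\sigma\le|x_k|_\sigma\le2\pi_k|x_0|_\sigma$. This closes the induction, and equivalence of norms gives the theorem. ∎

In this setting the undiluted algorithm is optimal up to a constant factor, in agreement with the advantage of large $t$ observed in [3,4]. Even so, it needs at least $\frac{d-1}2\log(1/\varepsilon)-O(1)$ iterations to reach accuracy $\varepsilon$, as $\varepsilon\to0$.

For Armijo backtracking we can allow singular estimates and distant starting points. This takes three more lemmas.

**Lemma IV.7.** *Let $\gamma<1/2$. If an infinite run of Armijo backtracking converges to $\sigma$, then its stepsizes are eventually constant.*

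*Proof.* As $\rho\to\sigma$ we have $v\to0$. By (1), the hypothesis of Lemma II.1 then holds with $\beta\to0$, and in particular $Y\preceq\beta I$.

Take $t=1$, that is, $s=1/2$. The left side of (3) is at least $(\frac12-\frac\beta4)v$. By the identity in the proof of Lemma IV.3, the right side is at most $\gamma(1+\frac\beta4)v$. So $t=1$ passes the test for all large $k$.

If $t_k\le1$ for some large $k$, all later stepsizes therefore equal 1. Otherwise the sequence is eventually nonincreasing and larger than 1, so it is multiplied by $\alpha$ only finitely often. ∎

**Lemma IV.8.** *For $0\le s<1$, the preimage of a Lebesgue null set under $G_s:\operatorname{int}\mathcal S\to\operatorname{int}\mathcal S$ is null.*

*Proof.* It suffices to show that the Jacobian determinant is nonzero almost everywhere. It is a rational function on the affine space of trace-one Hermitian matrices, so one point of that space where it does not vanish is enough.

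Let $c$ be the total frequency of the outcomes with $E_i$ proportional to $I$. Choose a traceless Hermitian $X$ with $\operatorname{tr}(E_iX)\ne0$ for all other outcomes, and let $\rho=I/d+\theta X$ with $\theta\to\infty$. Then $R=cI+S$, where $S=O(\theta^{-1})$, $DS=O(\theta^{-2})$ and $\operatorname{tr}(S\rho)=1-c$ identically.

With $b=1-s+sc>0$, the numerator of (2) is
$$
b^2\rho+bs(S\rho+\rho S)+s^2S\rho S .
$$
It is $O(\theta)$ and has derivative $b^2\,\mathrm{id}+O(\theta^{-1})$. Its trace tends to $b^2+2bs(1-c)$ and has derivative $O(\theta^{-2})$. So $DG_s$ tends to a positive multiple of the identity. ∎

The third lemma is the standard cone argument behind the stable manifold theorem. Combining that theorem with the preservation of null sets follows [16].

**Lemma IV.9.** *Let $G$ be $C^1$ near a fixed point $0\in\mathbb R^m$, and let $b>0$ be less than the spectral radius of $DG(0)$. For some neighborhood $U$ of $0$, the points whose orbits stay in $U$ and satisfy $\liminf_k|G^k(x)|^{1/k}<b$ form a null set.*

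*Proof.* Increasing $b$ if necessary, choose $0<a<b$ so that no eigenvalue of $DG(0)$ has modulus in $[a,b]$. Split $\mathbb R^m=V_+\oplus V_-$ accordingly, with $V_+\neq\{0\}$. In suitable norms, $DG(0)$ multiplies lengths by at least $b+\varepsilon$ on $V_+$ and by at most $a-\varepsilon$ on $V_-$, for some $\varepsilon>0$. Use the maximum of these two norms, and let $U$ be a ball on which $G-DG(0)$ is $\varepsilon$-Lipschitz.

Call $z\neq0$ *steep* if $|z_+|\ge|z_-|$. If $x,x'\in U$ and $x-x'$ is steep, then $G(x)-G(x')$ is steep and has norm at least $b|x-x'|$.

Taking $x'=0$, an orbit as in the statement contains no steep point. Its norm is then that of its $V_-$ component, which shrinks by at least the factor $a$ at each step. Two such orbits are $O(a^k)$ apart, so their initial difference is not steep. The set in question is thus a Lipschitz graph over a subset of $V_-$, and is null. ∎

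**Theorem IV.10.** *Suppose that the ML estimate $\sigma$ is unique and has rank $r\ge2$. Run Armijo backtracking with any $t_{\max}$, any $\alpha$ and $\gamma<1/2$. For almost every $\rho^0\in\mathcal S$,*
$$
\liminf_{k\to\infty}T(\rho^k,\sigma)^{1/k}\ \ge\ 1-2\lambda\ \ge\ \frac{r-1}{r+1}.
$$

*Proof.* The possible stepsizes form a countable set. So every iterate is the image of $\rho^0$ under one of countably many compositions of maps $G_s$ with $s<1$. By Lemma IV.8, the run from almost every starting point avoids any given null set.

In particular it avoids $\sigma$. A positive definite iterate with $v=0$ has $R=I$ and so equals $\sigma$. Thus $v>0$ throughout, every line search terminates, and the run is infinite.

Fix $0<b<1-2\lambda$, and suppose that the lower limit is less than $b$. Then $\sigma$ is a limit point. Since $F(\rho^k)$ increases and $\sigma$ is the only maximizer, $\rho^k\to\sigma$. By Lemma IV.7 the stepsize is eventually a constant $s$, and by Lemma IV.5 the spectral radius of $DG_s(\sigma)$ exceeds $b$.

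The run therefore enters the null set that Lemma IV.9 assigns to $(G_s,b)$. There are countably many values of $s$, so this happens only for a null set of starting points. Let $b$ increase to $1-2\lambda$ along a sequence, and apply Lemma III.1. ∎

### C. Other iterations that use only the gradient

One might hope to gain speed by combining $\rho$ and $R(\rho)$ in another way. Fix a state $\sigma\succ0$. Let $\Phi(\rho,R)$ take Hermitian values of trace one, be differentiable at $(\sigma,I)$, and satisfy $\Phi(\rho,I)=\rho$. For a POVM with data exact for $\sigma$, the *local factor* of $\Phi$ is the spectral radius of the derivative of $\rho\mapsto\Phi(\rho,R(\rho))$ at $\sigma$.

**Theorem IV.11.** *If the local factor of $\Phi$ is at most 1 for every two-outcome POVM, then it is at least $(d-1)/(d+1)$ for every POVM.*

*Proof.* Let $L$ be the derivative of $\Phi$ in $R$ at $(\sigma,I)$. Its values are traceless. Write $p(E)=\operatorname{tr}(\sigma E)$. Since $\sum_i\operatorname{tr}(E_ix)=0$ for traceless $x$, the derivative of the iteration is
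$$
x\mapsto x-\sum_i\frac{\operatorname{tr}(E_ix)}{p(E_i)}\,L\big(E_i-p(E_i)I\big). \tag{6}
$$
Define the quadratic form $\ell(E)=\operatorname{tr}[E\,L(E-p(E)I)]$. For the POVM $\{E,I-E\}$ and $p=p(E)$, the map (6) has the eigenvalue $1-\ell(E)/(p(1-p))$. The hypothesis gives
$$
0\le\ell(E)\le2p(1-p)\qquad\text{for }0\preceq E\preceq I .
$$
Adding a multiple of $I$ to $E$ does not change $\ell(E)$. So $\ell\ge0$ everywhere, and $\sqrt\ell$ is a seminorm.

Let $E=\sum_jw_jP_j$ with $w_j\ge0$ and rank-one projectors $P_j$. By Cauchy–Schwarz,
$$
\ell(E)\le2\Big(\sum_jw_j\sqrt{p(P_j)(1-p(P_j))}\Big)^2\le2p(E)\big(\operatorname{tr}E-p(E)\big).
$$
For any POVM, the trace of (6) is therefore
$$
d^2-1-\sum_i\frac{\ell(E_i)}{p(E_i)}\ge d^2-1-2(d-1)=(d-1)^2 .
$$
The spectral radius is at least this trace divided by $d^2-1$. ∎

The theorem applies to the normalized updates $\exp(\log\rho+\log R)$ of [8] and $\rho^{1/2}R\rho^{1/2}$ of [17]. On matrices with $\operatorname{tr}(\sigma X)=0$, their operators $L$ multiply $X_{ab}$ by the logarithmic and the geometric mean of $\sigma_a,\sigma_b$, respectively. Both means are at most the arithmetic mean, so $0\le\ell(E)\le p(1-p)$ and the hypothesis holds.

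## V. Illustrative examples

We give three examples, all computed exactly.

First, on $n$ qubits, measure in one of $m$ bases chosen uniformly at random. Use either the $m=3^n$ product Pauli bases or $m=d+1$ mutually unbiased bases that include the computational one. Let $P$ be the parity observable of the computational basis, and take data exact for $\sigma=(I+P/2)/d$.

The expectation of $P$ vanishes on every vector of the other bases. So at $\rho=(I+uP)/d$,
$$
Y=\frac{1/2-u}{m}\,P(I+uP)^{-1}.
$$
The next iterate has the same form, with
$$
u'=u+\frac{2e-2gu}{1+g},\qquad e=\frac{s(1/2-u)}m,\qquad g=\frac{e^2}{1-u^2}.
$$
For $0\le u\le1/2$ this gives $0\le u'-u\le2e$, and $u'$ stays in the same interval. Starting from $I/d$, we obtain
$$
T(\rho^k,\sigma)\ge\frac14\Big(1-\frac2m\Big)^k
$$
for all $k$ and arbitrary stepsizes. For these two measurements, the orders $3^n$ and $d$ in Theorem IV.4 thus hold without the Armijo condition. With eight qubits and Pauli bases, halving the error takes more than 2200 iterations.

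Second, consider any fully separable measurement and an estimate $\sigma\succeq\omega I/d$, as for a state with a fraction $\omega$ of white noise. Lemma III.2 gives $\lambda\le3^{-n}/\omega$. Equality holds for Pauli bases and data exact for $I/d$, because $H$ then multiplies a Pauli string of weight $j$ by $3^{-j}$. The benchmark of [6] uses exact Pauli data with $\omega=0.1$. For eight qubits, Theorems IV.6 and IV.10 then give asymptotically more than 750 diluted iterations per decimal digit.

Third, let the POVM come from a projective 2-design, so that $Hx=x/(d+1)$ for traceless $x$ [18]. Take data exact for a state $\sigma\succ0$ of condition number $\kappa$. Both $(d+1)Q(x)$ and $N(x)$ lie between $|x|^2/\|\sigma\|$ and $\|\sigma^{-1}\|\,|x|^2$. Hence
$$
\frac1{\kappa(d+1)}\le\lambda\le\Lambda\le\frac\kappa{d+1}.
$$
At $\sigma=I/d$ the undiluted algorithm has factor exactly $(d-1)/(d+1)$. The constants in Theorems IV.6 and IV.11 are therefore sharp.

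This example also shows where the slowness comes from. Formula (2) yields a density matrix for $s>1$ too, where it is an ordinary factored gradient step [5,6]. These values correspond to $t<-1$, so they continue the curved path of [4] past $t=\infty$. By Lemma IV.5, the choice $s=(d+1)/(\kappa+\kappa^{-1})$ has local factor at most $(\kappa^2-1)/(\kappa^2+1)$, which does not depend on $d$. A search over $t>0$ cannot reach this step once $d+1>\kappa+\kappa^{-1}$.

## VI. Final remarks

For data with a unique full rank estimate, no selection of the dilution parameter improves on the factor $(d-1)/(d+1)$ from most nearby starting points. By Theorem IV.11, another formula in $\rho$ and $R(\rho)$ cannot improve the local factor either, if it must be stable for all measurements. A faster method has to use more information, such as past iterates, the measurement itself, or a line search that allows $s>1$.

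Our bounds concern the distance to the estimate. They do not exclude a likelihood guarantee of order $(\log d)/k$, such as the one proved in [8] for a different iteration, because on our hard instances the initial likelihood gap is already small. The rate bounds also say nothing about estimates of rank one. We do not know whether $\sqrt d$ in Theorem IV.2 can be replaced by $d$ for every measurement.
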